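\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\Ave}{Ave}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\OS}{\overline\Sigma}
\newcommand{\om}{\overline\mu}
\newcommand{\Fi}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Dimension-Free Concentration by Tight Frame Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zarka, Guth and Mallat proved that a soft-thresholding concentrates $C$ classes of sparse Gaussian mixtures in $\R^d$, with bounds that grow like $\log d$. We show that the dimension can be removed. An explicit tight frame with a single threshold achieves bounds that depend on $\log\min(C,d)$, with smaller powers of this logarithm and no factor $2$ on the variability of the mixture centers. When the centers have few large coefficients, these bounds are optimal over all tight frames, of any size, learned from the mixture. This includes the leading constant in the displacement of class means. We also prove lower bounds on the Fisher ratio after thresholding, which the earlier theorem left open.
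\end{abstract}

\section{Introduction}

Trained deep classifiers have been observed to gather each class around its mean, with a large increase of the Fisher discriminant ratio \citep{papyan}. \citet{zgm} proposed a one-layer mechanism for this concentration: a soft-thresholding $\Phi=F^T\rho F$ in a tight frame $F$. In their Theorem 2.2, each of $C$ classes is a mixture of Gaussians of covariance $\sigma^2\Id$ in $\R^d$, the frame is an orthogonal basis, and the sorted coefficients of the Gaussian centers decay like $r^{-s}$ with $s>1/2$. They bound the within-class covariance $\OS_W$ of $\Phi(x)$ and the displacement of the class means $\mu_c$ by
\begin{equation}\label{old}
\Tr(\OS_W)\le 2\Tr(\Sigma_M)+O(\sigma^{2-1/s}\log d),\qquad
\|\mu_c-\om_c\|^2=O(\sigma^{2-1/s}\log d),
\end{equation}
where $\Sigma_M$ is the within-class covariance of the centers. Both bounds diverge with $d$, and the authors point out that they do not give a bound on the Fisher ratio.

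The proof of (\ref{old}) controls the error made in estimating each center, with the oracle inequality of \citet{dj}. This inequality extends to tight frames \citep{gobel}, and the asymptotic minimax risk is known under the same sparsity hypothesis \citep{johnstone94,abdj}. These results lower the power of $\log d$. They cannot remove it, because the minimax risk itself grows with $d$. However, concentration does not require an estimate of every center. Only $C$ averages of them must be preserved.

Section \ref{sec:conc} proves that this weaker requirement allows $C$ to replace $d$, and that learning another frame cannot do better. Section \ref{sec:fisher} compares the Fisher ratio after thresholding with the ratio of the same mixture at a lower noise level. The paper makes three contributions.
\begin{itemize}
\item A dimension-free concentration theorem. If the centers are sparse in a normalized tight frame, repeating some of its rows gives a soft-thresholding such that, for $n=\min(C,d)$,
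\[
\Tr(\OS_W)\le\Tr(\Sigma_M)+O\big(\sigma^{2-1/s}(\log n)^{-\frac1{2s}}\big),\qquad
\|\mu_c-\om_c\|^2=O\big(\sigma^{2-1/s}(\log n)^{1-\frac1{2s}}\big).
\]
\item Lower bounds over all tight frames and thresholds. Let $N\to\infty$ be the number of coefficients that a center may have above the threshold. Both remainders have the optimal order if $N\le n^{1-\alpha}$ for a fixed $\alpha>0$. Our displacement constant is exact if $N=n^{o(1)}$.
\item Lower bounds on the Fisher ratio. They give gains of order $C/(N\log C)$ for many separated classes, and $d/(N^2\log d)$ for two classes whose centers are spread over all channels.
\end{itemize}

\section{Concentration without Dimension}\label{sec:conc}

We first construct the thresholding operator and bound its effect on each class. We then show that these bounds are optimal.

\subsection{Thresholding of Sparse Mixtures}

\paragraph{Mixture model}
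Let $C,d\ge2$. The label $y$ is uniform in $\{1,\dots,C\}$, and $\Ave_c$ is the average over classes. Class $c$ has distribution $\sum_k\pi_{c,k}\,\mathcal N(\mu_{c,k},\sigma^2\Id)$. We thus write
\[
x=\theta+\sigma z,
\]
where $\theta=\mu_{c,k}$ with probability $\pi_{c,k}$ given $y=c$, and $z\sim\mathcal N(0,\Id)$ is independent of $(y,\theta)$. Let $\mu_c=\E(x\mid y=c)$, let $\Sigma_B$ be the covariance of $\mu_y$, and let $\Sigma_M=\Ave_c\mathrm{Cov}(\theta\mid y=c)$. The within-class covariance of $x$ is $\Sigma_W=\Sigma_M+\sigma^2\Id$. The corresponding quantities for a representation $\Phi(x)$ are $\om_c$, $\OS_B$ and $\OS_W$.

\paragraph{Sparsity in a tight frame}
A matrix $F\in\R^{p\times d}$ is a tight frame if $F^TF=\Id$. It is normalized if its rows are $f_m=\sqrt w\,u_m$ with $\|u_m\|=1$ and $w=d/p$. We suppose that in such a normalized frame, for some $s>1/2$ and $R>0$, every center satisfies
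\begin{equation}\label{sparse}
w\,\#\{m:|\ip{u_m}{\mu_{c,k}}|>a\}\le(R/a)^{1/s}\quad\text{for all }a>0 .
\end{equation}
This holds if the $r$-th largest amplitude in $F\mu_{c,k}$ is at most $Rr^{-s}$, because the left side is then at most $w^{1-1/(2s)}(R/a)^{1/s}$. In an orthogonal basis the two conditions are equivalent. The hypothesis of \citet{zgm} therefore implies (\ref{sparse}).

For a parameter $n\ge2$ we set
\begin{equation}\label{params}
\la=\sigma\sqrt{2\log n},\qquad N=(R/\la)^{1/s},\qquad D=\frac{2s}{2s-1}\,N\la^2 .
\end{equation}
In a basis, a center has at most $N$ coefficients above $\la$. Throughout the paper we assume that $N\ge1$, which can be ensured by increasing $R$.

\paragraph{Repeating rare channels}
Let $q_m=\PP(|\ip{u_m}{\theta}|>\la)$ be the activation frequency of channel $m$, and let $\delta=(2\log n)^{-1/4}<1$. We define the multiplicity
\begin{equation}\label{mult}
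j_m=\min\{j\in\mathbb N:\ j\ge1,\ \delta\,n^{-j}\le q_m+1/d\}\ \le\ \lceil\log d/\log n\rceil .
\end{equation}
Let $G$ be obtained from $F$ by replacing each row $f_m$ with $j_m$ copies of $f_m/\sqrt{j_m}$. It is again a tight frame. With the soft-thresholding $\rho_t(a)=\sign(a)\max(|a|-t,0)$ at the single level $t=\la\sqrt w$, we define
\begin{equation}\label{Phi}
\Phi(x)=G^T\rho_{\la\sqrt w}\,Gx=\sum_m w\,\rho_{\la\sqrt{j_m}}(\ip{u_m}{x})\,u_m .
\end{equation}
This operator depends on $\sigma$ and on the frequencies $q_m$, but not on $R$ or $s$.

Repeating a row raises its effective threshold. Thresholds of order $\sigma\sqrt{2\log(1/q_m)}$ are familiar in Bayesian denoising \citep{ass,js}. On rare channels they produce large errors for the few samples that use these channels. The observation behind the next theorem is that a channel with $q_m\ll1/C$ is rare within \emph{every} class, so that these errors hardly move any class mean.

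\begin{theorem}\label{main}
Suppose that the mixture satisfies (\ref{sparse}), and let $n\ge\min(C,d)$. The operator (\ref{Phi}) satisfies
\begin{equation}\label{var}
\Tr(\OS_W)\le\Tr(\Sigma_M)+(1+\eps_n)\,N\sigma^2,\qquad
N\sigma^2=R^{1/s}\sigma^{2-1/s}(2\log n)^{-\frac1{2s}},
\end{equation}
and for every class $c$,
\begin{equation}\label{mean}
\|\mu_c-\om_c\|^2\le(1+\eps_n)\,D,\qquad
D=\tfrac{2s}{2s-1}R^{1/s}\sigma^{2-1/s}(2\log n)^{1-\frac1{2s}} .
\end{equation}
Here $\eps_n=O((\log n)^{-1/8})$, with a constant that depends only on $s$.
\end{theorem}

The proof is in Appendix \ref{app:main}. For $n=C$, neither the dimension nor the number of mixture components appears in the bounds. For $n=d$, all $j_m$ equal $1$, so $G=F$ and $\Phi$ is the operator of \citet{zgm}. Even for this operator, the theorem removes the factor $2$ in (\ref{old}), and divides the two remainders by $(\log d)^{1+1/(2s)}$ and $(\log d)^{1/(2s)}$. In this special case, $D$ is the classical expression of the thresholding risk over a weak $\ell^{1/s}$ ball \citep{johnstone94}. The fact that a sparse estimator can have a variance of smaller order than its squared bias was noted by \citet{dsh}.

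\subsection{Optimality over Learned Frames}

A network learns its frame from the mixture, and may use many more rows than there are classes. One could hope that such a frame adapts to $C$ given means and improves Theorem \ref{main}. We therefore consider all operators
\begin{equation}\label{general}
\Phi(x)=\sum_m w_m\,\phi_m(\ip{u_m}{x})\,u_m,\qquad \sum_m w_m\,u_mu_m^T=\Id,\quad\|u_m\|=1,\quad w_m>0,
\end{equation}
with any finite number of terms. We call $\Phi$ a \emph{frame thresholding} if $\phi_m=\rho_{t_m}$ for some $t_m\ge0$. This includes $G^T\rho_tG$ for every tight frame $G$. We call it a \emph{monotone frame operator} if each $\phi_m$ is nondecreasing and $1$-Lipschitz, which also includes rectifiers with learned biases.

\begin{theorem}\label{lower}
Let $n=\min(C,d)$ in (\ref{params}). The mixtures below have one Gaussian per class and satisfy (\ref{sparse}) in the canonical basis.
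\begin{enumerate}
\item[(i)] Let $0<\beta<\alpha<1$. There exist $\zeta>0$ and $N_0$, depending only on $s,\alpha,\beta$, with the following property. If $N_0\le N\le n^{1-\alpha}$, there is a mixture on which every monotone frame operator satisfies
\[
\Tr(\OS_W)\le n^\zeta D\quad\Longrightarrow\quad\Ave_c\|\mu_c-\om_c\|^2\ge\beta D .
\]
\item[(ii)] Let $A\ge1$. There exist $c_0>0$ and $N_0$, depending only on $s,A$, with the following property. If $N\ge N_0$, there is a mixture on which every frame thresholding satisfies
\[
\Ave_c\|\mu_c-\om_c\|^2\le AD\quad\Longrightarrow\quad\Tr(\OS_W)\ge c_0\min(N,n)\,\sigma^2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Both remainders of Theorem \ref{main} thus have the optimal order if $N_0\le N\le n^{1-\alpha}$. If $N\to\infty$ and $N=n^{o(1)}$, then $\beta$ can be taken arbitrarily close to $1$, so the constant in (\ref{mean}) is exact. Reducing it by a fixed factor multiplies the variance by a power of $n$.

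When $n\le N$, a simpler operator is optimal in order. The orthogonal projector on the span of the class means, which is a limit of frame thresholdings, moves no mean and has $\Tr(\OS_W)\le\Tr(\Sigma_M)+n\sigma^2$. Its remainder is linear in $n$, whereas (\ref{var}) and (\ref{mean}) are logarithmic. Being linear, it also cannot increase the Fisher ratio.

The closest result to (i) is due to \citet{dsh}. They prove a polynomial growth of the variance for estimators whose bias is sufficiently small on \emph{all} sparse vectors. Here the operator is chosen after the $C$ means, and is only tested on them. Minimax bounds do not apply directly, and the proof must use the frame structure. It shows that a tight frame cannot memorize $C$ random means lying in a space of dimension $o(C/\log^2C)$, however many rows it has.

The coefficient $1$ of $\Tr(\Sigma_M)$ in (\ref{var}) is also optimal. Give every class the two equally likely centers $0$ and $Re_1$, so that $\Tr(\Sigma_M)=\|\mu_c\|^2=R^2/4$. A frame thresholding is odd, so the two components have output means $0$ and $2\om_c$. Hence $\Tr(\OS_W)\ge\|\om_c\|^2$, which equals $(1+o(1))\Tr(\Sigma_M)$ if $\|\mu_c-\om_c\|=o(R)$.

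\paragraph{Rows of equal norms}
The frame $G$ is tight but in general not normalized. The following proposition, proved in Appendix \ref{app:norm}, shows that this is unavoidable.

\begin{proposition}\label{normalized}
Suppose that each class is a single Gaussian. For every normalized tight frame $F$ and every $t\ge0$, the operator $F^T\rho_tF$ satisfies
\[
\|\om_c\|\le\|\mu_c\|\,\exp\Big(\frac{\|\mu_c\|^2}{2\sigma^2}\Big)\Big(\frac{\Tr(\OS_W)}{\sigma^2d}\Big)^{1/4}.
\]
\end{proposition}

If $d\to\infty$ with $\sigma$ and $\|\mu_c\|$ fixed, a normalized frame with one threshold can thus keep the variance bounded only by sending all class means to $0$.

\section{Fisher Ratios after Thresholding}\label{sec:fisher}

As in \citet{zgm}, we measure the linear separability of $\Phi(x)$ by
\[
\overline\Fi=C^{-1}\Tr(\OS_W^{-1}\OS_B).
\]
For a frame thresholding, $\Phi(x)-x$ is bounded and $\Phi$ is continuous. No nonzero linear form of $\Phi(x)$ is thus constant, and $\OS_W$ is invertible.

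Sparsity alone cannot guarantee that this ratio increases. \citet{guth} observed that a thresholding does not separate class means that vanish by symmetry. It may also bring nothing when the means are far apart. For two classes $\mathcal N(\pm\mu,\sigma^2\Id)$, a soft-thresholding in an orthogonal basis never increases the Fisher ratio, as verified in Appendix \ref{app:fisher}. We obtain a gain when the thresholding error is shared among many directions.

\paragraph{Equivalent noise level}
Let $\gamma_1(\tau)\ge\gamma_2(\tau)\ge\dots$ be the eigenvalues of $(\Sigma_M+\tau^2\Id)^{-1}\Sigma_B$, completed by zeros, and let
\[
\Fi_K(\tau)=C^{-1}\sum_{j\ge K}\gamma_j(\tau).
\]
The Fisher ratio of $x$ is $\Fi_1(\sigma)$, and $\Fi_1(\tau)$ is the ratio that $x$ would have with a noise level $\tau$.

\begin{theorem}\label{fisher}
Under the hypotheses of Theorem \ref{main}, for every $\eta>0$, the operator (\ref{Phi}) satisfies
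\begin{equation}\label{fish}
\sqrt{(1+\eta^2)\,\overline\Fi}\ \ge\ \sqrt{\Fi_K(\tau)}-\eta
\end{equation}
in each of the following cases, with $\eps_n$ as in Theorem \ref{main}.
\begin{enumerate}
\item[(i)] $K$ is any integer in $[1,C]$, and $\tau^2=(1+\eps_n)\dfrac{D}{\eta^2K}$.
\item[(ii)] $s>1$, $n=d$, all $|\ip{u_m}{\theta}|$ have the same distribution, $K=1$, and
$\tau^2=(1+\eps_n)\Big(\dfrac{s}{s-1}\Big)^2\dfrac{N^2\la^2}{\eta^2d}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fisher}. Case (i) needs no hypothesis beyond sparsity. If $K-1$ discriminant directions are given up, the thresholding acts like a division of the noise variance by a factor of order $K/(N\log n)$. Case (ii) gives up no direction, and concerns the original operator with $G=F$. Its hypothesis holds if $\theta$ is stationary and the $u_m$ are the translates of one filter.

\paragraph{Many classes}
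Suppose that the class means are orthogonal with norm $H$, that $H^2/D$ exceeds a large constant, and that the operator norm of $\Sigma_M$ is $O(D/C)$. Then $\Sigma_B$ has $C-1$ eigenvalues equal to $H^2/C$, and the input ratio is at most $H^2/(C\sigma^2)$. Case (i) with $n=C$, $\eta=1$ and $K=\lceil C/2\rceil$ shows that $\overline\Fi$ is at least of order $H^2/D$. The ratio is multiplied by a factor at least of order $C/(N\log C)$, in any dimension.

\paragraph{Two classes}
Let $d$ be even and $\theta=Re_m$, where $m$ is uniform in the first half of the coordinates for one class, and in the second half for the other. The only nonzero eigenvalue of $\Sigma_B$ is $R^2/d$, and its eigenvector is in the kernel of $\Sigma_M$. Hence $\Fi_1(\tau)=R^2/(2d\tau^2)$. Fix $s>1$ and take $n=d$. The input ratio is $N^{2s}(\log d)/d$. For large $N$, case (ii) shows that $\overline\Fi$ is at least of order $N^{2s-2}$, which is a gain of order $d/(N^2\log d)$.

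\section{Conclusion}

A tight frame thresholding concentrates sparse Gaussian mixtures at a cost governed by the logarithm of the number of classes, even though denoising them has a cost that grows with the dimension. For sufficiently sparse centers, no learned frame improves this cost. The same operator increases the Fisher ratio when there are many discriminant directions, or when the activations are spread over channels.

We have not determined the best constant in the variance remainder, the best displacement constant when $N$ is a power of $n$, or the logarithmic factor when $N=n^{1-o(1)}$. Our results also concern a single layer. Layerwise bounds are known for deep linear networks \citep{wang}, and obtaining them for cascades of rectifiers and thresholdings requires a model of the distribution produced by each layer.

\appendix

\section{Proof of Theorem \ref{main}}\label{app:main}

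In all proofs we rescale $x$ so that $\sigma=1$. Then $\la=\sqrt{2\log n}=\delta^{-2}>1$. We set $\kappa=1/s\in(0,2)$. We write $g$ for a standard Gaussian variable and $\varphi$ for its density, and use the tail bound $\PP(|g|>t)\le\min(1,1/t)\,e^{-t^2/2}$.

A frame as in (\ref{general}) satisfies, for all vectors $v$, scalars $c_m$ and orthogonal projectors $P$,
\begin{equation}\label{frame}
\sum_mw_m\ip{u_m}{v}^2=\|v\|^2,\qquad
\Big\|\sum_mw_mc_mu_m\Big\|^2\le\sum_mw_mc_m^2,\qquad
\sum_mw_m\|Pu_m\|^2=\Tr P .
\end{equation}
A monotone frame operator $\Phi$ is therefore $1$-Lipschitz, and so is its average $T(v)=\E\,\Phi(v+z)$.

The theorem follows from a decomposition of the error. One part has a small norm. The other may have a large norm, but it is small in each fixed direction. In this appendix, constants in $O(\cdot)$ depend only on $s$.

\begin{lemma}\label{decomp}
Under the hypotheses of Theorem \ref{main}, let $\xi=\Phi(x)-T(\theta)$. We can write $\theta-T(\theta)=b'+b''$, where $b'$ and $b''$ are functions of $\theta$, so that for all $v\in\R^d$,
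\[
\E\|\xi\|^2\le(1+O(\delta))N,\qquad\|b'\|^2\le D,\qquad\E\ip{v}{b''}^2\le\frac{2\delta D}{C}\|v\|^2 .
\]
\end{lemma}

We derive the theorem before proving the lemma. Since $\E(\xi\mid y,\theta)=0$ and $T$ is $1$-Lipschitz,
\[
\Tr(\OS_W)=\E\|T(\theta)-\om_y\|^2+\E\|\xi\|^2\le\E\|T(\theta)-T(\mu_y)\|^2+\E\|\xi\|^2\le\Tr(\Sigma_M)+\E\|\xi\|^2,
\]
which proves (\ref{var}). Next, $\mu_c-\om_c=\E(b'+b''\mid y=c)$. For a unit vector $v$,
\[
\E(\ip{v}{b''}\mid y=c)^2\le\E(\ip{v}{b''}^2\mid y=c)\le C\,\E\ip{v}{b''}^2\le2\delta D .
\]
Hence $\|\mu_c-\om_c\|\le(1+\sqrt{2\delta})\sqrt D$, which proves (\ref{mean}).

The proof of Lemma \ref{decomp} uses the following scalar estimates.

\begin{lemma}\label{scalar}
For $t\ge0$, let $p_t(a)=\PP(|a+g|>t)$ and $T_t(a)=\E\rho_t(a+g)$. The function $p_t$ is even and nondecreasing on $\R_+$, the function $T_t$ is odd, and
\begin{equation}\label{sc1}
0\le aT_t(a)\le a^2p_t(a),\qquad|a-T_t(a)|\le\min(|a|,t),\qquad p_t(a)^2\le\Var\rho_t(a+g)\le p_t(a).
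\end{equation}
If $t'\ge t\ge1$ then
\begin{equation}\label{sc2}
p_{t'}(a)\le p_{t'}(0)+\frac{p_t(a)-p_t(0)}{1-p_t(0)},\qquad\int_0^\infty(t/a)^\kappa\,p_t'(a)\,da\le1+O(1/t).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{decomp}]
Let $\theta_m=\ip{u_m}{\theta}$, $\la_m=\la\sqrt{j_m}$ and $W(a)=w\,\#\{m:|\theta_m|>a\}$. By (\ref{sparse}), $W(a)\le N(\la/a)^\kappa$. In particular $\sum_mwq_m=\E W(\la)\le N$. By (\ref{mult}),
\[
p_{\la_m}(0)\le\la^{-1}n^{-j_m}=\delta^2n^{-j_m}\le\delta(q_m+1/d),
\]
and since $\sum_mw=d$ we get $\sum_mw\,p_{\la_m}(0)\le\delta(N+1)\le2\delta N$. Using (\ref{sc2}) and $p_\la(0)\le1/n\le1/2$, we obtain for every value of $\theta$
\begin{equation}\label{active}
\sum_mw\,p_{\la_m}(\theta_m)\le2\delta N+\frac1{1-p_\la(0)}\int_0^\infty W(a)\,p_\la'(a)\,da\le(1+O(\delta))N .
\end{equation}
By (\ref{frame}) and (\ref{sc1}), the left side bounds $\E(\|\xi\|^2\mid\theta)$. This proves the first inequality.

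We have $\theta-T(\theta)=\sum_mw\,b_mu_m$, where $b_m=\theta_m-T_{\la_m}(\theta_m)$ satisfies $|b_m|\le\min(|\theta_m|,\la_m)$. Let
\[
\Lambda=\{m:\ j_m\ge2\text{ and }|\theta_m|>\la\},\qquad b'=\sum_{m\notin\Lambda}w\,b_mu_m,\qquad b''=\sum_{m\in\Lambda}w\,b_mu_m .
\]
If $m\notin\Lambda$ then $|b_m|\le\min(|\theta_m|,\la)$, so
\[
\|b'\|^2\le\sum_mw\min(\theta_m^2,\la^2)=\int_0^\la2a\,W(a)\,da\le\frac{2}{2-\kappa}N\la^2=D .
\]

If $n\ge d$, all $j_m$ equal $1$ and $b''=0$. Otherwise $n\ge C$. When $j_m\ge2$, its minimality gives $q_m\le\delta n^{1-j_m}$. As $jn^{1-j}$ decreases for $j\ge2$, it follows that $j_mq_m\le2\delta/n\le2\delta/C$. Since $w|\Lambda|\le N$, the Cauchy--Schwarz inequality gives
\[
\E\ip{v}{b''}^2\le N\,\E\sum_{m\in\Lambda}w\,\la_m^2\ip{u_m}{v}^2=N\la^2\sum_{m:\,j_m\ge2}w\,j_mq_m\ip{u_m}{v}^2\le\frac{2\delta D}{C}\|v\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{scalar}]
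The parities follow from the symmetry of $g$. We have $T_t'=p_t\in[0,1]$, and for $a\ge0$,
\[
p_t'(a)=\varphi(t-a)-\varphi(t+a)=\varphi(t-a)(1-e^{-2at})\ge0 .
\]
Together with $|a-\rho_t(a)|\le t$, this proves the first two claims of (\ref{sc1}). The upper bound on the variance is the Gaussian Poincar\'e inequality $\Var f(z)\le\E\|\nabla f(z)\|^2$. The lower bound follows by Cauchy--Schwarz from $\E(g\,\rho_t(a+g))=p_t(a)$.

The ratio
\[
r_t(a)=\frac{1-p_t(a)}{1-p_t(0)}=e^{-a^2/2}\,\E\big(\cosh(ag)\,\big|\,|g|\le t\big)
\]
is at most $1$ and is nondecreasing in $t$. Thus $p_{t'}(a)-p_{t'}(0)=(1-p_{t'}(0))(1-r_{t'}(a))\le1-r_t(a)$, which is the first claim of (\ref{sc2}).

For the second, we split the integral at $t/2$. Below $t/2$ we have $p_t'(a)\le2at\,\varphi(t/2)$. Since $\kappa<2$, this part contributes $O(t^3e^{-t^2/8})=O(1/t)$. Above $t/2$ we have $(t/a)^\kappa\le1+16|a-t|/t$ and $p_t'(a)\le\varphi(t-a)$, so this part contributes at most $1+16/t$.
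\end{proof}

\section{Proof of Theorem \ref{lower}}\label{app:lower}

\paragraph{Displacement of class means}
We draw the class means from a distribution under which no estimator is correlated with the center. The next lemma transfers this property to a finite sample, for all frames at once.

\begin{lemma}\label{transfer}
Let $\vartheta$ be a random vector with finitely many values, all of norm $H>0$, in a subspace of dimension $d_0$. Let $M\ge3$, $0<\eps<1$ and $\vartheta'=\vartheta/(1-\eps)$. There exist values $\vartheta_1,\dots,\vartheta_M$ of $\vartheta$ such that every monotone frame operator with odd $\phi_m$ satisfies
\[
\frac1M\sum_{c=1}^M\ip{T(\vartheta_c)}{\vartheta_c}\le4\,\E\ip{T(\vartheta')}{\vartheta'}+\frac{7d_0\log^2M}{\eps^2M}H^2 .
\]
\end{lemma}

We first prove (i) from this lemma. Limits are taken as $N\to\infty$, uniformly over $n$ such that $N\le n^{1-\alpha}$. Fix $\eps\in(0,1)$ such that $\chi=\sqrt\beta/(1-\eps)+\eps<\sqrt\alpha$, and let $\zeta=\min(\eps^2,\alpha-\chi^2)/3$.

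\emph{The mixture.} We use the independent blocks prior of sparse estimation \citep{book}. Take $L=\lfloor N\log n\rfloor$ disjoint blocks of $B=\lfloor n^\alpha/\log^4n\rfloor$ coordinates. They occupy $d_0=LB\le n/\log^3n\le d$ coordinates. Let
\[
\vartheta=\sum_{r=1}^Lh_re_{i_r},\qquad h_r=\min(\sqrt\beta\,\la,\,Rr^{-s}),
\]
where the $i_r$ are independent and $i_r$ is uniform in block $r$. Every value of $\vartheta$ satisfies (\ref{sparse}). Its squared norm $H^2=\sum_rh_r^2$ is at most
\[
\int_0^\infty\min(\beta\la^2,R^2r^{-2s})\,dr=\beta^{1-\kappa/2}D .
\]
The difference is at most $\la^2+R^2(L+1)^{1-2s}/(2s-1)$, which is $o(D)$ because $R^2=\la^2N^{2s}$. Hence
\begin{equation}\label{H}
H^2=(\beta^{1-\kappa/2}-o(1))D .
\end{equation}
Apply Lemma \ref{transfer} with $M=\lfloor C/2\rfloor\ge n/3$. Its remainder is $O(H^2/\log n)=o(D)$. The class means are $\pm\vartheta_1,\dots,\pm\vartheta_M$, with one more class centered at $0$ if $C$ is odd.

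\emph{Reduction to odd operators.} Let $\Phi$ be a monotone frame operator with $\Tr(\OS_W)\le n^\zeta D$. Its odd part $(\Phi(x)-\Phi(-x))/2$ is a monotone frame operator with odd $\phi_m$. By convexity, taking the odd part increases neither the variance nor the squared displacement, averaged over a pair $\pm\vartheta_c$. Since $2M/C\to1$ and $\beta^{1-\kappa/2}>\beta$, by (\ref{H}) it suffices to prove that
\begin{equation}\label{goal}
\frac1M\sum_{c=1}^M\|\vartheta_c-T(\vartheta_c)\|^2\ge H^2-o(D)
\end{equation}
when the $\phi_m$ are odd and some $c_*\le M$ satisfies $\E\|\Phi(\vartheta_{c_*}+z)-T(\vartheta_{c_*})\|^2\le2n^\zeta D$.

Let $x'=\vartheta'+z$ and $H'=H/(1-\eps)$. Since $\Phi$ and $T$ are $1$-Lipschitz and $T(0)=0$, comparing $\Phi(x')$ with $\Phi(\vartheta_{c_*}+z)$ gives
\begin{equation}\label{energy}
(\E\|\Phi(x')\|^2)^{1/2}\le(2n^\zeta D)^{1/2}+3H' .
\end{equation}

\emph{The posterior mean is small.} Let $h'_r=h_r/(1-\eps)$. Given $x'$, the index $i_r$ has probabilities $\omega_i\propto\exp(h_r'x_i')$ over block $r$. The restriction of $\E(\vartheta'\mid x')$ to this block has squared norm $h_r'^2\sum_i\omega_i^2$, and $\E\sum_i\omega_i^2=\E\,\omega_{i_r}$.

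Let $Y$ count the other indices $i$ of the block with $x_i'\ge x'_{i_r}$, so that $\omega_{i_r}\le1/(1+Y)$. Given $i_r$ and $z_{i_r}$, the variable $Y$ is binomial with $B-1$ trials and some parameter $\pi$, so $1/(1+Y)$ has mean at most $1/(B\pi)$. If $z_{i_r}\le\eps\la$ then $x'_{i_r}\le\chi\la$, and $\pi\ge\PP(g>\chi\la)=n^{-\chi^2+o(1)}$. For large $n$ we thus have
\[
\E\,\omega_{i_r}\le n^{-\eps^2}+n^{\chi^2-\alpha+o(1)}\le n^{-2\zeta}.
\]
Summing over blocks gives $\E\|\E(\vartheta'\mid x')\|^2\le n^{-2\zeta}H'^2$. With (\ref{energy}),
\[
\E\ip{T(\vartheta')}{\vartheta'}=\E\ip{\Phi(x')}{\E(\vartheta'\mid x')}\le n^{-\zeta}H'\big((2n^\zeta D)^{1/2}+3H'\big)=o(D).
\]
Lemma \ref{transfer} now bounds the average of $\ip{T(\vartheta_c)}{\vartheta_c}$ by $o(D)$. Since $\|\vartheta_c-T(\vartheta_c)\|^2\ge H^2-2\ip{T(\vartheta_c)}{\vartheta_c}$, this proves (\ref{goal}) and hence (i).

\begin{proof}[Proof of Lemma \ref{transfer}]
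The first step is the PAC-Bayes margin argument of \citet{lst} and \citet{mca}. Draw $M$ independent copies $\vartheta_c$ of $\vartheta$. For $\nu\in\R^d$, let
\[
Z(\nu)=\sum_{c=1}^M\one\{|\ip{\nu}{\vartheta_c}|>1\}-2M\,\PP(|\ip{\nu}{\vartheta}|>1).
\]
A Bernoulli variable $X$ has $\E e^X\le e^{2\E X}$, so $\E e^{Z(\nu)}\le1$. Let $Q_v$ be the Gaussian distribution of mean $v$ and covariance $\eps^2(2H^2\log M)^{-1}\Id$. By Fubini's theorem we can fix a sample for which $\int e^Z\,dQ_0\le1$. Jensen's inequality then gives, for every $v$,
\begin{equation}\label{pac}
\int Z\,dQ_v\le\mathrm{KL}(Q_v\,\|\,Q_0)=\eps^{-2}\|v\|^2H^2\log M .
\end{equation}
If $|\ip{v}{\vartheta_c}|>1$, then $|\ip{\nu}{\vartheta_c}|>1$ with $Q_v$-probability at least $1/2$. If $|\ip{v}{\vartheta}|\le1-\eps$, then $|\ip{\nu}{\vartheta}|>1$ with $Q_v$-probability at most $\PP(|g|>\sqrt{2\log M})\le1/M$. Inserting these two facts in (\ref{pac}), we get for $\|v\|H\ge1$
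\begin{align}
\frac1M\#\{c:|\ip{v}{\vartheta_c}|>1\}&\le4\,\PP(|\ip{v}{\vartheta'}|>1)+\frac4M+\frac{2\|v\|^2H^2\log M}{\eps^2M}\nonumber\\
&\le4\,\PP(|\ip{v}{\vartheta'}|>1)+\frac{6\|v\|^2H^2\log M}{\eps^2M}.\label{margin}
\end{align}

Now consider a monotone frame operator with odd $\phi_m$. We have $\ip{T(v)}{v}=\sum_mw_m\psi_m(\ip{u_m}{v})$, where $\psi_m(a)=a\,\E\phi_m(a+g)$ is even, vanishes at $0$, and satisfies $0\le\psi_m'(a)\le2a$ for $a\ge0$. Let $P$ project on the subspace containing $\vartheta$, and let $\ell_m=H\|Pu_m\|$. Channels with $\ell_m=0$ contribute nothing. For the others,
\[
\frac1M\sum_c\psi_m(\ip{u_m}{\vartheta_c})=\int_0^{\ell_m}\psi_m'(a)\,\frac1M\#\{c:|\ip{u_m}{\vartheta_c}|>a\}\,da .
\]
The range $a\le\ell_m/\sqrt M$ contributes at most $\ell_m^2/M$. On the remaining range we apply (\ref{margin}) with $v=Pu_m/a$. The integral is thus at most
\[
\frac{\ell_m^2}M+4\,\E\psi_m(\ip{u_m}{\vartheta'})+\frac{6\ell_m^2\log M}{\eps^2M}\int_{\ell_m/\sqrt M}^{\ell_m}\frac{2\,da}{a}
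\le4\,\E\psi_m(\ip{u_m}{\vartheta'})+\frac{7\ell_m^2\log^2M}{\eps^2M}.
\]
We sum with the weights $w_m$. By (\ref{frame}), $\sum_mw_m\ell_m^2=d_0H^2$ whatever the number of rows, which proves the lemma.
\end{proof}

\paragraph{Within-class variance}
To prove (ii), we use sign vectors whose energy in any direction is shared among many classes.

\begin{lemma}\label{signs}
There is an absolute constant $\nu\in(0,1/4]$ with the following property. For every integer $1\le L\le\max(1,\nu C)$, there exist $\varsigma_1,\dots,\varsigma_C\in\{\pm1\}^L$ such that for all $v\in\R^L$ and all $p_1,\dots,p_C\in[0,1]$,
\[
\Ave_c\ip{v}{\varsigma_c}^2p_c\le\|v\|^2\Big(\frac14+\frac1{4\nu}\Ave_cp_c\Big).
\]
\end{lemma}

For an integer $L$, let $h=RL^{-s}$, so that $Lh^2=N\la^2(N/L)^{2s-1}$. Choose $c_1>0$, depending on $s$ and $A$, such that $L\le c_1N$ implies $Lh^2\ge4AD$. Take $N_0=1/c_1$ and $L=\max(1,\lfloor\min(c_1N,\nu n)\rfloor)$. Let $\mu_c=h\varsigma_c$ on the first $L$ coordinates and $0$ elsewhere. These means satisfy (\ref{sparse}). Let $P$ project on these coordinates.

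Consider a frame thresholding with $\Ave_c\|\mu_c-\om_c\|^2\le AD\le Lh^2/4$. By Cauchy--Schwarz, $\Ave_c\ip{\om_c}{\mu_c}\ge Lh^2/2$. Write $p_{m,c}=p_{t_m}(\ip{u_m}{\mu_c})$. From (\ref{sc1}), Lemma \ref{signs} and (\ref{frame}) we get
\[
\frac L2\le\sum_mw_m\Ave_c\ip{Pu_m}{\varsigma_c}^2p_{m,c}\le\frac L4+\frac1{4\nu}\Ave_c\sum_mw_m\|Pu_m\|^2p_{m,c} .
\]
A Gaussian integration by parts gives
\begin{equation}\label{stein}
\Ave_c\sum_mw_m\|Pu_m\|^2p_{m,c}=\Ave_c\E\ip{Pz}{\Phi(\mu_c+z)-\om_c}\le\big(\Tr(P)\Tr(\OS_W)\big)^{1/2}.
\end{equation}
Hence $\Tr(\OS_W)\ge\nu^2L\ge\nu^2\min(c_1N,\nu n)/2$, which proves (ii).

\begin{proof}[Proof of Lemma \ref{signs}]
The case $L=1$ is immediate, so suppose that $2\le L\le\nu C$. Let $k=\lceil\nu C\rceil\le2\nu C$, and draw independent uniform signs. By Theorem 4.4.5 of \citet{versh}, a $k\times L$ matrix of such signs has operator norm at most $K_0(\sqrt k+\sqrt L+t)$ with probability at least $1-2e^{-t^2}$, where $K_0$ is an absolute constant. There are at most $(e/\nu)^k$ sets of $k$ classes. A union bound with $t^2=k\log(e/\nu)+1$ gives a choice of signs such that, for all $v$ and all sets $I$ of at most $k$ classes,
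\[
\sum_{c\in I}\ip{v}{\varsigma_c}^2\le K_1\,\nu\log(e/\nu)\,C\|v\|^2\le C\|v\|^2/4 .
\]
Here $K_1$ is absolute and $\nu$ is chosen small enough. It follows that fewer than $k$ classes have $\ip{v}{\varsigma_c}^2>\|v\|^2/(4\nu)$. These classes contribute at most $\|v\|^2/4$ to the average, and the others at most $\|v\|^2\Ave_cp_c/(4\nu)$.
\end{proof}

\section{Proof of Proposition \ref{normalized}}\label{app:norm}

The operator has the form (\ref{general}), with all $t_m$ equal to the same value, which we again call $t$. The inequality (\ref{stein}) holds for any means and any orthogonal projector. With $P=\Id$ and $p_{m,c}\ge p_t(0)$, it gives $p_t(0)^2\le\Tr(\OS_W)/d$. By (\ref{frame}), (\ref{sc1}) and the monotonicity of $p_t$,
\[
\|\om_c\|^2\le\sum_mw\,T_t(\ip{u_m}{\mu_c})^2\le p_t(\|\mu_c\|)^2\,\|\mu_c\|^2 .
\]
Finally, $p_t(a)=\E(\one\{|g|>t\}\,e^{ag-a^2/2})\le e^{a^2/2}p_t(0)^{1/2}$ by Cauchy--Schwarz. These three inequalities prove the proposition.

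\section{Proof of Theorem \ref{fisher}}\label{app:fisher}

Both cases reduce to the following lemma, where $\Delta=\Phi(x)-\theta$.

\begin{lemma}\label{interlace}
If $\E\ip{v}{\Delta}^2\le\eta^2\tau^2\|v\|^2$ for all $v$ in a subspace $U$ of codimension at most $K-1$, then (\ref{fish}) holds.
\end{lemma}

For (i), Lemma \ref{decomp} gives $\Delta=(\xi-b')-b''$. Since $N\le\delta^4D$,
\[
\E\|\xi-b'\|^2=\E\|\xi\|^2+\E\|b'\|^2\le(1+O(\delta))D .
\]
Let $U$ be orthogonal to the first $K-1$ eigenvectors of the second moment matrix of $\xi-b'$, with $U=\{0\}$ if $K>d$. The $K$-th eigenvalue is at most the trace divided by $K$. As $K\le C$, a unit vector $v\in U$ satisfies
\[
(\E\ip{v}{\Delta}^2)^{1/2}\le\sqrt{(1+O(\delta))D/K}+\sqrt{2\delta D/C}\le(1+O(\sqrt\delta))\sqrt{D/K}.
\]
Lemma \ref{interlace} then proves (i).

For (ii), all thresholds equal $\la$. We have $\Delta=\xi-b$, with $b=\sum_mw\,b_mu_m$ as in Appendix \ref{app:main}. Since $\kappa<1$,
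\[
\sum_mw|b_m|\le\int_0^\la W(a)\,da\le S,\qquad S=\frac s{s-1}N\la .
\]
All $|b_m|$ have the same distribution, so $\E|b_m|\le S/d$. By Cauchy--Schwarz,
\[
\E\ip{v}{b}^2\le S\sum_mw\,\E|b_m|\,\ip{u_m}{v}^2\le S^2\|v\|^2/d .
\]
The Jacobian $J(x)=\sum_mw\,\one\{|\ip{u_m}{x}|>\la\}\,u_mu_m^T$ of $\Phi$ is symmetric with eigenvalues in $[0,1]$. The probability $\bar p=\E p_\la(\theta_m)$ does not depend on $m$, so $\E J(x)=\bar p\,\Id$, and (\ref{active}) gives $\bar p=O(N/d)$. The Poincar\'e inequality, applied given $\theta$, yields
\[
\E\ip{v}{\xi}^2\le\E\|J(x)v\|^2\le\E\ip{v}{J(x)v}=O(N/d)\,\|v\|^2 .
\]
The vectors $\xi$ and $b$ are uncorrelated, $\xi$ is centered, and $N\le\delta^4S^2$. Thus $\E\ip{v}{\Delta}^2\le(1+O(\delta))S^2\|v\|^2/d$ for all $v$, and Lemma \ref{interlace} with $U=\R^d$ proves (ii).

\begin{proof}[Proof of Lemma \ref{interlace}]
For a real random variable $X$, let $|X|_B^2=\Var\E(X\mid y)$ and $|X|_W^2=\E\Var(X\mid y)$. These define two seminorms, both bounded by $(\E X^2)^{1/2}$. Let $Q(v)^2=v^T(\Sigma_M+\tau^2\Id)v$. For $v\in U$,
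\begin{align*}
|\ip{v}{\Phi(x)}|_W&\le(v^T\Sigma_Mv)^{1/2}+\eta\tau\|v\|\le\sqrt{1+\eta^2}\;Q(v),\\
|\ip{v}{\Phi(x)}|_B&\ge(v^T\Sigma_Bv)^{1/2}-\eta\,Q(v).
\end{align*}
Let $\overline\gamma_j$ be the eigenvalues of $\OS_W^{-1}\OS_B$ in decreasing order, completed by zeros. If $j+K-1\le d$, there is a subspace of dimension $j+K-1$ on which $v^T\Sigma_Bv\ge\gamma_{j+K-1}(\tau)Q(v)^2$. Its intersection with $U$ has dimension at least $j$. The Courant--Fischer formula gives
\[
\sqrt{(1+\eta^2)\,\overline\gamma_j}+\eta\ge\sqrt{\gamma_{j+K-1}(\tau)},
\]
and this is trivial if $j+K-1>d$. Both $\Sigma_B$ and $\OS_B$ have rank less than $C$. Taking Euclidean norms over $1\le j\le C$ and dividing by $\sqrt C$ proves (\ref{fish}).
\end{proof}

We finally verify the claim of Section \ref{sec:fisher} on the two classes $\mathcal N(\pm\mu,\Id)$. Let $a_m$ be the coordinates of $\mu$ in the orthogonal basis. The thresholded coordinates are independent within each class, so $\OS_W$ is diagonal in this basis. By (\ref{sc1}),
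\[
\overline\Fi=\frac12\sum_m\frac{T_{t_m}(a_m)^2}{\Var\rho_{t_m}(a_m+g)}\le\frac12\sum_ma_m^2=\Fi_1(1),
\]
which is the Fisher ratio of the input.

\end{document}
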